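\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\nl}[1]{\|#1\|_{(\lambda)}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}

\def \proof {\noindent {\bf Proof.}\ \ }
\def \endproof {{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{The number of measurements needed after column normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constants, how many rows guarantee that a column-normalized $m\times d$ matrix with iid entries has the exact reconstruction property of order $s$, given only a bound on the $p$-th moment of the standardized entries. The result covers every fixed $p>2$ and every $2\leq s\leq d$. For $s=2$, Mendelson proved a lower bound of order $d^{1/p}$. We show that the correct order is $d^{2/(2p-1)}(\log d)^{p/(2p-1)}$, and that when $p>3$ the exponent increases again at $s=3$. Under a fourth moment assumption, for example, the thresholds for $s=2$ and $s=3$ are $d^{2/7}(\log d)^{4/7}$ and $d^{4/13}$.
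\end{abstract}

\section{Introduction}

The aim of sparse recovery is to find a vector $v\in\R^d$ with few nonzero coordinates from the data $\Gamma v$, where $\Gamma$ is an $m\times d$ matrix and $m$ is small compared with $d$; see \cite{FR} for an account of the subject. The standard decoder is \emph{basis pursuit},
\begin{equation}\label{eq:BP}
\min\|t\|_1\quad\text{subject to}\quad \Gamma t=\Gamma v.
\end{equation}

\begin{Definition}
The matrix $\Gamma$ has the exact reconstruction property of order $s$, abbreviated ${\rm ER}(s)$, if each $v$ with at most $s$ nonzero coordinates is the only minimizer in \eqref{eq:BP}.
\end{Definition}

For $2\leq s\leq d$, any matrix with ${\rm ER}(s)$ satisfies
\begin{equation}\label{eq:classical}
m\geq cs\log(ed/s)
\end{equation}
with an absolute constant $c$, and gaussian matrices attain this order \cite[Chapters 9 and 10]{FR}.

Let $x$ be a mean-zero random variable of variance $1$. Throughout, $X\in\R^d$ and $\Gamma=(x_{ij})\in\R^{m\times d}$ have independent entries distributed as $x$. We put $D_j=\|\Gamma e_j\|_2$ and denote by $\tilde\Gamma$ the \emph{column-normalized} matrix, whose columns are $\Gamma e_j/D_j$. A zero column counts as a failure of exact reconstruction.

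Lecu\'e and Mendelson \cite{LM} proved that $\Gamma$ attains the order in \eqref{eq:classical} if the first $C\log d$ moments of $x$ are subgaussian. They also showed that a fixed number of moments is not enough. Their positive result needs the high moments only to bound $\max_jD_j$, so one might expect normalization to remove the difficulty. For a support chosen in advance it does: see Oliveira \cite{Ol} and van de Geer and Muro \cite{GM}. Those results require the columns in the support to have typical length, and therefore do not apply to all supports at once. Lecu\'e asked whether a fourth moment suffices for $\tilde\Gamma$ to have ${\rm ER}(s)$ with $m\sim s\log(ed/s)$. Mendelson gave a counterexample.

\begin{Theorem}[\cite{Men}]\label{thm:Men}
There are absolute constants $c_1,c_2,c_3$ such that for $2\leq p\leq\log d$ one can find a symmetric $x$ of variance $1$ satisfying
\begin{equation}\label{eq:growth}
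\|\inr{X,t}\|_{L_q}\leq c_1\sqrt q\,\|t\|_2\qquad(t\in\R^d,\ 2\leq q\leq p),
\end{equation}
for which $\tilde\Gamma$ fails ${\rm ER}(2)$ with probability at least $1-2\exp(-c_3m)$ whenever $m\leq c_2\sqrt p\,d^{1/p}$.
\end{Theorem}

To our knowledge this is the best lower bound in the literature for normalized matrices, and no matching upper bound has been given.

\begin{Question}\label{qu}
How many measurements guarantee that $\tilde\Gamma$ has ${\rm ER}(s)$, if one knows only that $\|x\|_{L_p}\leq L$?
\end{Question}

Our main result answers this question. Set
\[
\Lambda=\log(ed/s),\qquad Q=d^{2/p}/s,
\]
and
\[
M_p(s,d)=s\max\Bigl\{\Lambda,\ (Q\Lambda)^{\frac p{2p-1}},\ \Psi\Bigr\},\qquad
\Psi=\begin{cases}
0,& s=2,\\
Q^{\frac{2p}{3p+1}},& s\geq3,\ p\leq4,\\
\bigl(Q\log(e+Q)\bigr)^{\frac{2p}{4p-3}},& s\geq3,\ p>4.
\end{cases}
\]

\begin{Theorem}\label{thm:main}
Let $p>2$, $L\geq2$ and $0<\delta<1$. There are constants $c_*,C_*>0$, depending only on $p,L,\delta$, such that the following statements hold for all $2\leq s\leq d$ and $1\leq m\leq d$.
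\begin{description}
\item{(a)} If $m\leq c_*M_p(s,d)$, there is a symmetric $x$ of variance $1$ with $\|x\|_{L_p}\leq2$, satisfying \eqref{eq:growth} with $c_1=2$, for which $\tilde\Gamma$ fails ${\rm ER}(s)$ with probability at least $1-\delta$.
\item{(b)} If $m\geq C_*M_p(s,d)$, then for every mean-zero $x$ of variance $1$ with $\|x\|_{L_p}\leq L$, the matrix $\tilde\Gamma$ has ${\rm ER}(s)$ with probability at least $1-\delta$.
\end{description}
\end{Theorem}

For fixed $s$ and $p$ the threshold is
\[
M_p(s,d)\sim\begin{cases}
d^{\frac2{2p-1}}(\log d)^{\frac p{2p-1}},& s=2\ \text{ or }\ 2<p\leq3,\\[2pt]
d^{\frac4{3p+1}},& s\geq3\ \text{ and }\ 3<p\leq4,\\[2pt]
d^{\frac4{4p-3}}(\log d)^{\frac{2p}{4p-3}},& s\geq3\ \text{ and }\ p>4.
\end{cases}
\]
Each of these exceeds the bound in Theorem \ref{thm:Men} by a power of $d$. On the other hand, $M_p(s,d)\leq2s\log(ed/s)$ when $s\geq d^{2/p}$. For $p=4$ the formula shows that Lecu\'e's question has a positive answer exactly in the range $s\gtrsim\sqrt d/(\log d)^{3/4}$.

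The lower bound starts from the construction in \cite{LM,Men}: a sign matrix in which a few entries have been made large. The observation in \cite{Men} is that two columns with a large entry in the same row become almost parallel after normalization. There, such a pair is found by the pigeonhole principle. A birthday argument allows rarer and larger entries, and leads to the exponent $2/(2p-1)$. The other two exponents come from a different obstruction. If the support also contains a column with a very large entry, then one coordinate of the dual certificate is forced to be almost $1$. All columns with a moderately large entry in that row then give nearly tight constraints, which leave no room to separate the almost parallel pair. The upper bound shows that nothing worse can happen. Its proof treats separately the rows that contain the largest entries of the support columns, and uses the curvature of the sphere to gain from the remaining rows.

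\begin{Remark}
The variable $x$ in part (a) depends on $m$, $s$ and $d$. Part (b) does not require symmetry. The case $s=1$ is of a different nature: a matrix with unit columns has ${\rm ER}(1)$ as soon as no two of its columns are proportional.
\end{Remark}

The constants in Theorem \ref{thm:main} depend on $p$. For $s=2$ we also prove a lower bound with absolute constants, in the whole range of Theorem \ref{thm:Men} and with one variable $x$ for all $m$.

\begin{Theorem}\label{thm:two}
There are absolute constants $c_1,c_2,c_3$ with the following property. Let $2\leq p\leq\log d$, $K\geq1$ and $m_0=c_2\sqrt{p\log d}\,(Kd)^{1/p}$. There is a symmetric $x$ of variance $1$ satisfying \eqref{eq:growth} such that, for every $m\leq m_0$, $\tilde\Gamma$ fails ${\rm ER}(2)$ with probability at least
\[
1-2\exp\bigl(-c_3\min\{m,m_0/K^2\}\bigr).
\]
\end{Theorem}

The choice $K=1$ extends the range of Theorem \ref{thm:Men} by a factor of order $\sqrt{\log d}$, with a probability estimate of the same form. In particular, $O(\log d)$ measurements cannot suffice when $p=o(\log d)$. Choosing $K$ so that $m_0/K^2$ is a large constant gives $m_0\sim(p\,d^{2/p}\log d)^{p/(2p-1)}$. Theorem \ref{thm:two} is proved in Appendix \ref{sec:two}.

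We write $[d]=\{1,\dots,d\}$ and denote the standard basis of $\R^m$ by $f_1,\dots,f_m$. The letters $c,C$ stand for positive constants that may change from line to line. Unless they are called absolute, they may depend on $p,L,\delta$, but they never depend on $c_*$ or $C_*$. In both parts of the proof we put
\[
n=m/s.
\]

\section{Proof of Theorem \ref{thm:main}(a)}\label{sec:lower}

Neither rescaling $x$ nor changing the signs of columns affects whether $\tilde\Gamma$ has ${\rm ER}(s)$. If it does and $|S|\leq s$, then linear programming duality, applied to $v=\sum_{j\in S}e_j$, gives $y\in\R^m$ with
\begin{equation}\label{eq:dual}
\inr{y,\Gamma e_j}=D_j\quad(j\in S),\qquad |\inr{y,\Gamma e_j}|\leq D_j\quad(j\in[d]).
\end{equation}
We will find a set $S$ for which no such $y$ exists. For $\lambda\geq1$, let
\[
\nl y=\sup\{\inr{y,z}:\|z\|_\infty\leq1,\ \|z\|_2\leq\sqrt\lambda\},
\]
so that
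\begin{equation}\label{eq:gauge}
\inr{y,z}\leq\max\{\|z\|_\infty,\|z\|_2/\sqrt\lambda\}\,\nl y.
\end{equation}

The first lemma is a one-sided form of the random polytope theorem of \cite{LPRT}. The method of proof is the one used in \cite{GKKMR}.

\begin{Lemma}\label{lem:hull}
There are absolute constants $c_0,C_0$ with the following property. If $\lambda\geq1$, $N\geq me^{C_0\lambda}$, and $\xi_1,\dots,\xi_N$ are independent and uniform in $\{-1,1\}^m$, then with probability at least $1-e^{-2m}$,
\[
\max_{j\leq N}\inr{y,\xi_j}\geq c_0\nl y\qquad\text{for all }y\in\R^m.
\]
\end{Lemma}

\proof
Montgomery-Smith's inequality \cite{MS} gives absolute constants $c_0,C$ such that
\[
\Prob\Bigl(\inr{y,\xi_1}\geq c_0\inf_{y=y'+y''}\bigl(\|y'\|_1+\sqrt\lambda\|y''\|_2\bigr)\Bigr)\geq\beta:=e^{-C\lambda}.
\]
The infimum is at least $\nl y$. Half-spaces in $\R^m$ have VC dimension $m+1\leq2m$. By the $\eps$-net theorem \cite{BEHW}, if $\beta N\geq8$, the probability that the sample misses some half-space of measure at least $\beta$ is at most $2(eN/m)^{2m}2^{-\beta N/2}$. When $C_0\geq2C$ we have $\beta N\geq m\sqrt{N/m}$, and the claim follows for large $C_0$.
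\endproof

Our variables will be multiples of $\eps\zeta$, where $\eps$ is a symmetric sign and $\zeta\geq1$. Independently of its sign, each entry is either unmarked, in which case $\zeta=1$, or carries a mark of one of several kinds. A column without marks is called \emph{plain}. A column whose only mark is in row $i$ is called a \emph{spike in row $i$}, and its kind is the kind of that mark.

\begin{Lemma}\label{lem:count}
Let $m,d\geq2$, and suppose that an entry is marked with probability at most $1/m$. Fix a kind of mark that has probability $\alpha$, and let $N_i$ be the number of spikes of that kind in row $i$. The following hold with an absolute constant $c$.
\begin{description}
\item{(1)} With probability at least $1-e^{-cd}$, at least $d/8$ columns are plain.
\item{(2)} If $d\alpha\leq1$ and $a\in\{1,2\}$, then with probability at least $1-\exp(-cm(d\alpha)^a)$, at least $cm(d\alpha)^a$ rows have $N_i\geq a$.
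\item{(3)} With probability at least $1-me^{-cd\alpha}$, every row has $N_i\geq d\alpha/8$.
\end{description}
\end{Lemma}

\proof
A column is plain with probability at least $1/4$. It is a spike of the given kind in a given row with probability $\alpha'\in[\alpha/4,\alpha]$. Chernoff's bound gives (1) and (3). For (2), note that
\[
\Prob(N_i\geq a)\geq\binom da(\alpha')^a(1-\alpha')^{d-a}\geq c(d\alpha)^a.
\]
The $N_i$ are coordinates of a multinomial vector. Hence the indicators of the events $\{N_i\geq a\}$ are negatively associated, and Chernoff's bound applies to their sum \cite{DR}.
\endproof

\noindent{\bf Proof of Theorem \ref{thm:main}(a).}
In this proof, $\eta$ denotes positive quantities, not always the same, that tend to $0$ with $c_*$, uniformly in $m,s,d$.

\medskip
\noindent\emph{Step 1: the parameters.}
By \eqref{eq:classical} we may assume that $n\geq c\Lambda$. Since $M_p(s,d)\leq2s\Lambda$ for $Q\leq1$, taking $c_*$ small forces $Q>1$. It follows that $\Lambda\sim\log d$ and $M_p(s,d)\leq Cd^{2/p}\log d$. As $1\leq m\leq c_*M_p(s,d)$, both $d$ and $n\geq c\log d$ are as large as we wish when $c_*$ is small.

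We claim that there is $\lambda$ with $1\leq\lambda\leq n$ and $me^{C_0\lambda}\leq d/8$ such that either
\begin{equation}\label{eq:case1}
n^{2-\frac1p}\leq\eta\lambda Q,
\end{equation}
or
\begin{equation}\label{eq:case2}
s\geq3,\qquad n^{2-\frac3{2p}}\leq\eta\lambda Q,\qquad n^{\frac32+\frac1{2p}}\leq\eta e^{-C_0\lambda}Q.
\end{equation}
The maximum in $M_p(s,d)$ is not attained at $\Lambda$. If it is attained at the second term, then \eqref{eq:case1} holds with $\lambda=c\log d$ for a small $c$. If it is attained at $\Psi$ and $p\leq4$, then \eqref{eq:case2} holds with $\lambda=1$, because $2-\frac3{2p}\leq\frac32+\frac1{2p}$.

In the remaining case, $p>4$ and $n^{2-3/(2p)}\leq\eta Q\log(e+Q)$. Considering $Q\leq n^3$ and $Q>n^3$ separately gives $n^{2-3/(2p)}\leq\eta Q\log n$. Then \eqref{eq:case2} holds with $\lambda=c\log n$, where $c$ is so small that $e^{C_0\lambda}\log n\leq n^{1/2-2/p}$. This proves the claim.

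Let $K$ be a large constant depending only on $\delta$, and let $C_1$ be an absolute constant to be specified. Put
\[
R_0=(dn/K)^{1/p},\qquad R_1=\bigl(d\sqrt{n/K}\bigr)^{1/p},\qquad r=\frac{C_1m}{R_1}\sqrt{\frac n\lambda}.
\]
Substitution gives
\begin{equation}\label{eq:identities}
\frac{r^2}m\sim\frac{n^{2-\frac1p}}{\lambda Q},\qquad
\frac r{R_0}\sqrt{\frac n\lambda}\sim\frac{n^{2-\frac3{2p}}}{\lambda Q},\qquad
r\Bigl(\frac nd\Bigr)^{1/p}\sim\frac{n^{\frac32+\frac1{2p}}}{\sqrt\lambda\,Q},
\end{equation}
with constants depending only on $K,C_1,p$. If $r>\sqrt m$, the first relation rules out \eqref{eq:case1}. In that case \eqref{eq:case2} holds, and
\begin{equation}\label{eq:r}
\frac r{R_0}\sqrt{\frac n\lambda}\leq\eta,\qquad dr^{-p}\geq\frac{ne^{C_0\lambda}}\eta,\qquad r\leq m.
\end{equation}
For the last inequality, the first relation in \eqref{eq:identities} gives $Q\leq Cn^2$, hence $d^{1/p}\leq Cm$, while the third gives $r\leq\eta d^{1/p}$.

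\medskip
\noindent\emph{Step 2: the variable and the support.}
With probability $R_1^{-p}$, an entry receives a mark of kind 1 and $\zeta=R_1$. If $r\leq\sqrt m$, this is the only kind. If $r>\sqrt m$, we add kind 0, with $\zeta=R_0$ and probability $R_0^{-p}$, and kind 2, with $\zeta=r$ and probability $r^{-p}$. The probability of a mark is at most $2/d+m^{-p/2}\leq1/m$.

Since $\zeta\geq1$ and $\E\zeta^p\leq4$, the variable $x=\eps\zeta/\|\zeta\|_{L_2}$ has $\|x\|_{L_p}\leq2$. The inequalities of Khintchine and Minkowski give, for $2\leq q\leq p$,
\[
\|\inr{X,t}\|_{L_q}\leq\sqrt q\,\Bigl\|\sum_jt_j^2x_j^2\Bigr\|_{L_{q/2}}^{1/2}\leq2\sqrt q\,\|t\|_2.
\]
From now on we rescale $\Gamma$ so that its entries are copies of $\eps\zeta$.

Let $k=\max\{1,\lfloor s/3\rfloor\}$, so that $k\geq s/5$. We have $m(dR_1^{-p})^2=mdR_0^{-p}=Ks$. By Lemma \ref{lem:count}, \eqref{eq:r} and $n\geq c\log d$, with probability at least $1-\delta/2$ there are
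\begin{itemize}
\item at least $d/8$ plain columns, and $k$ rows each containing a pair of spikes of kind 1;
\item if $r>\sqrt m$, also $k$ spikes of kind 0 in distinct rows, and at least $dr^{-p}/8$ spikes of kind 2 in every row.
\end{itemize}
Condition on such a configuration of marks. Let $S$ consist of the $k$ pairs and, if $r>\sqrt m$, the $k$ spikes of kind 0. Then $|S|\leq s$.

Change the signs of the spikes so that their marked entries are positive, except that one member of each selected pair has a negative marked entry. For a spike $j$, let $\xi_j$ be the column with its marked entry replaced by $0$. The remaining coordinates of these vectors are independent symmetric signs.

With probability at least $1-e^{-m}$, the matrix with columns $(\xi_j)_{j\in S}$ has operator norm at most $C\sqrt m$, with $C$ absolute. Every sum $z$ of a subset of these columns then satisfies $\|z\|_2\leq C\sqrt{km}$ and $\|z\|_\infty\leq3k\leq3\sqrt{km/\lambda}$. By \eqref{eq:gauge}, there is an absolute constant $C_2$ such that
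\begin{equation}\label{eq:sum}
\sum_{j\in S}\inr{y,\xi_j}_+\leq C_2k\sqrt{n/\lambda}\,\nl y\qquad\text{for all }y.
\end{equation}
We take $C_1=2C_2/c_0$.

With probability at least $1-e^{-2m}$, the conclusion of Lemma \ref{lem:hull} holds for the plain columns. If $r>\sqrt m$, we apply the lemma to further families. Let $I$ be the set of rows of the selected spikes of kind 0. For a spike $j$ of kind 2 in row $i$, put $\hat\xi_j=\xi_j+\eps_jf_i$, where $\eps_j$ is an auxiliary independent sign. By \eqref{eq:r}, each $I'\subset I$ with $|I'|\geq k/2$ contains at least $kdr^{-p}/16\geq me^{C_0\lambda}$ such spikes. With probability at least $1-2^ke^{-2m}$, the conclusion of Lemma \ref{lem:hull} holds for the corresponding vectors $\hat\xi_j$, for all these sets $I'$ at once. Since $m$ is large, all the events listed occur together with probability at least $1-\delta$.

\medskip
\noindent\emph{Step 3: there is no certificate.}
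Suppose that $y$ satisfies \eqref{eq:dual}. The columns of a selected pair are $R_1f_i+\xi_j$ and $-R_1f_i+\xi_{j'}$, and both have length at least $R_1$. Therefore $\inr{y,\xi_j+\xi_{j'}}\geq2R_1$. Summing over the pairs and using \eqref{eq:sum},
\begin{equation}\label{eq:ylarge}
\nl y\geq\frac{2R_1}{C_2}\sqrt{\frac\lambda n}=\frac{4m}{c_0r}.
\end{equation}
The plain columns have length $\sqrt m$, so $c_0\nl y\leq\sqrt m$. This contradicts \eqref{eq:ylarge} if $r\leq\sqrt m$.

Now let $r>\sqrt m$. A selected spike $j$ of kind 0 in row $i$ satisfies $R_0y_i+\inr{y,\xi_j}\geq R_0$. By \eqref{eq:sum} and \eqref{eq:r}, at least $k/2$ rows $i\in I$ satisfy
\[
y_i\geq1-\frac{2C_2}{R_0}\sqrt{\frac n\lambda}\,\nl y\geq1-\frac{c_0}{4r}\nl y.
\]
One of these rows, say $i$, contains a spike $j$ of kind 2 with $\inr{y,\hat\xi_j}\geq c_0\nl y$. That column equals $(r-\eps_j)f_i+\hat\xi_j$ and has length at most $r+m/(2r)$. Hence
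\[
r+\frac m{2r}\geq(r-\eps_j)\Bigl(1-\frac{c_0}{4r}\nl y\Bigr)+c_0\nl y\geq r-1+\frac{c_0}2\nl y.
\]
As $r\leq m$, this gives $\nl y\leq3m/(c_0r)$, which again contradicts \eqref{eq:ylarge}.
\endproof

\section{Proof of Theorem \ref{thm:main}(b)}

By the null space characterization of exact reconstruction \cite[Chapter 4]{FR}, it suffices to show that $\Gamma$ has no zero column and that
\begin{equation}\label{eq:NSP}
\sum_{j\in S}D_j|u_j|<\sum_{j\notin S}D_j|u_j|\qquad\text{for all }u\in\ker\Gamma\setminus\{0\}
\end{equation}
whenever $1\leq|S|\leq s$.

In this section, $\eta$ denotes quantities that tend to $0$ as $C_*\to\infty$, uniformly in $m,s,d$ and $x$. Note that $C_*\leq n\leq m\leq d$. The assumption on $m$ gives
\begin{equation}\label{eq:A}
\Lambda\leq\eta n,\qquad Q\Lambda\leq\eta n^{2-\frac1p}.
\end{equation}
In particular $d^{2/p}=sQ\leq m^2$, so $\log d\leq p\log m$. Except in the case $s=2$, $p>3$, we also have
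\begin{equation}\label{eq:B}
Q\leq\eta n^{\frac32+\frac1{2p}}\quad\text{if }p\leq4,\qquad
Q\log n\leq\eta n^{2-\frac3{2p}}\quad\text{if }p>4.
\end{equation}
For $p\leq3$ this follows from \eqref{eq:A}. Otherwise it follows from $n\geq C_*\Psi$; when $p>4$, consider $Q\geq\sqrt n$ and $Q<\sqrt n$ separately.

We use Chernoff's bound in the following form. If the $Y_i$ are independent, take values in $[0,b]$, and satisfy $\sum_i\E Y_i\leq\mu$, then
\begin{equation}\label{eq:Chernoff}
\Prob\Bigl(\sum_iY_i>2\mu+bt\Bigr)\leq e^{-t}.
\end{equation}

Let $\mathcal I$ be the family of nonempty subsets of $[m]$ with at most $s$ elements. For $I\in\mathcal I$, let $\Gamma^I$ be $\Gamma$ with the rows in $I$ deleted. Rosenthal's inequality gives $\|\inr{X,v}\|_{L_p}\leq C\|v\|_2$. By the Paley--Zygmund inequality, $\Prob(|\inr{X,v}|>1/2)\geq c$ for unit vectors $v$. Therefore \cite[Corollary 2.5]{LM} provides constants $\kappa,\gamma\in(0,1)$ such that, for fixed $I\in\mathcal I$ and fixed $T\subset[d]$ with $|T|\leq\gamma m$, with probability at least $1-e^{-\gamma m}$,
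\begin{equation}\label{eq:SB}
\|\Gamma^Iv\|_2\geq\kappa\sqrt m\,\|v\|_2\qquad\text{for all $v$ supported in }T.
\end{equation}

Put $k=\lfloor\gamma m/30\rfloor$ and $r=L(sd/k)^{1/p}$. By \eqref{eq:A} we have $s\Lambda\leq k$, and so $|\mathcal I|\leq(en)^s\leq e^k$. To each $I\in\mathcal I$ we attach the quantities
\[
a_j=\max_{i\in I}|x_{ij}|,\quad b_j=\|\Gamma^Ie_j\|_2,\quad
\pi_j=\min\Bigl\{1,\frac kd+\Bigl(\frac{a_j}r\Bigr)^p\Bigr\},\quad\omega_j=\sqrt{\log(e/\pi_j)}.
\]
Observe that $1\leq\omega_j^2\leq\Lambda$.

The first lemma controls vectors in the kernel. It rests on Maurey's empirical method, as do the transfer principle of \cite{Ol} and \cite[Lemma 2.7]{LM}. The weights $\omega_j$, which resemble those of the sorted $\ell_1$ norm (see \cite{BLT}), avoid a logarithmic loss.

\begin{Lemma}\label{lem:kernel}
With probability at least $1-\eta$, the following holds for all $I\in\mathcal I$. We have $b_j\geq\kappa\sqrt m$ for every $j$, and for all $|S|\leq s$ and $u\in\ker\Gamma$,
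\[
m\|u\|_2+\sqrt m\sum_j\omega_j|u_j|\leq CB,\qquad\text{where}\quad
B=\sum_{j\notin S,\ \pi_j<1}\omega_jb_j|u_j|.
\]
\end{Lemma}

\proof
Fix $I$. The $\pi_j$ are independent and $\E\pi_j\leq k/d+sL^p/r^p=2k/d$. By \eqref{eq:Chernoff}, $\sum_j\pi_j\leq6k$ with probability at least $1-e^{-2k}$. Condition on the rows in $I$, assuming that this inequality holds. Let $\mathcal T$ be the family of sets $T\subset[d]$ with $\sum_{j\in T}\omega_j^2\leq11k$. Each of them has at most $11k$ elements, and
\[
|\mathcal T|\leq e^{11k}\prod_j\bigl(1+e^{-\omega_j^2}\bigr)\leq e^{14k}.
\]
Since $\Gamma^I$ is independent of the rows in $I$, we may apply \eqref{eq:SB} to every $T\in\mathcal T$. After a union bound over $I$, the total failure probability is at most $e^{-k}+e^{15k-\gamma m}\leq\eta$. The rest of the proof takes place on the resulting event. Singletons belong to $\mathcal T$, so $b_j\geq\kappa\sqrt m$.

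Let $T_0=S\cup\{j:\pi_j=1\}$; then $\sum_{j\in T_0}\omega_j^2\leq7k$. If $B=0$, then $u$ is supported in $T_0$, and $u=0$ by \eqref{eq:SB}. Suppose that $B>0$. For $j\notin T_0$ with $u_j\neq0$, take independent $\{0,1\}$-valued variables $\chi_j$ with means
\[
q_j=\min\Bigl\{1,\frac{kb_j|u_j|}{\omega_jB}\Bigr\},
\]
and set $v_j=\chi_ju_j/q_j$. For all other $j$, set $v_j=u_j$. With expectations taken over the $\chi_j$ only, we have $\E\sum_j\chi_j\omega_j^2\leq k$ and
\[
\E\|\Gamma^I(v-u)\|_2^2=\E\sum_jb_j^2(v_j-u_j)^2\leq\sum_{q_j<1}\frac{b_j^2u_j^2}{q_j}\leq\frac{B^2}k.
\]
By Markov's inequality, there is a realization in which each of these three random quantities is at most four times the bound on its mean. The support of $v$ then belongs to $\mathcal T$. Since $\Gamma^Iu=0$, both $\kappa\sqrt m\|v\|_2$ and $\kappa\sqrt m\|v-u\|_2$ are at most $2B/\sqrt k$. Thus $\|u\|_2\leq CB/m$. Finally,
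\[
\sum_j\omega_j|u_j|\leq\sqrt{7k}\,\|u\|_2+\frac B{\kappa\sqrt m}\leq\frac{CB}{\sqrt m}.
\]
\endproof

Next we separate the largest entry of a column from the others. Let $h_j=\max_i|x_{ij}|$, let $\ell(j)$ be the first row in which this maximum is attained, and put $g_j=(D_j^2-h_j^2)^{1/2}$. For $I\in\mathcal I$, let $i(j)$ be the first row of $I$ in which $a_j$ is attained. Thus $i(j)=\ell(j)$ whenever $\ell(j)\in I$. For $y\in\{-1,1\}^I$, put
\[
w_j=\Bigl|\sum_{i\in I\setminus\{i(j)\}}y_ix_{ij}\Bigr|.
\]
We call $\Gamma$ \emph{$\sigma$-regular} if the following two conditions hold.
\begin{description}
\item{(R1)} For all $I\in\mathcal I$ and $y\in\{-1,1\}^I$ there is $z\in[0,\infty)^d$ with $\|z\|_2\leq\sqrt m$ and $w_j\leq\sigma(\omega_j+z_j)$ for every $j$.
\item{(R2)} For all $|S|\leq s$, one has $\sum_{j\in S}g_j^2\leq\sigma^2m$.
\end{description}

Given $S$ with $1\leq|S|\leq s$, we will take $I=\ell(S)$. For each $i\in I$, choose one index with the largest $h_j$ among those $j\in S$ with $\ell(j)=i$. Let $S_0$ be the set of chosen indices, and put
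\[
H_0=\Bigl(\sum_{j\in S_0}h_j^2\Bigr)^{1/2},\qquad H_1=\Bigl(\sum_{j\in S\setminus S_0}h_j^2\Bigr)^{1/2}.
\]
The next lemma is the central step. Its point is that $H_0$, which may be far larger than $m$, enters only after multiplication by a free parameter $\tau$.

\begin{Lemma}\label{lem:criterion}
There is a constant $c'>0$ with the following property. Assume that $\Gamma$ is $\sigma$-regular and satisfies the conclusion of Lemma \ref{lem:kernel}. Let $1\leq|S|\leq s$ and $I=\ell(S)$. Suppose that $\tau\in[0,1]$ and $\theta>0$ satisfy
\begin{equation}\label{eq:slack}
\Delta_j:=D_j-(1-\tau)a_j\geq\theta\omega_jb_j\qquad\text{whenever }\pi_j<1,
\end{equation}
and
\begin{equation}\label{eq:budget}
\frac{\tau H_0+H_1}m+\frac\sigma{\sqrt m}\leq c'\theta.
\end{equation}
Then \eqref{eq:NSP} holds for $S$.
\end{Lemma}

\proof
Let $u\in\ker\Gamma\setminus\{0\}$. By Lemma \ref{lem:kernel}, $B>0$. Choose $y\in\{-1,1\}^I$ so that $y_{\ell(j)}x_{\ell(j)j}u_j=h_j|u_j|$ for $j\in S_0$. Then
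\[
0=\sum_{i\in I}y_i(\Gamma u)_i\geq\sum_{j\in S_0}h_j|u_j|-\sum_{j\notin S_0}a_j|u_j|-\sum_jw_j|u_j|.
\]
Multiply this by $1-\tau$, and use that $a_j=h_j$ and $D_j\leq h_j+g_j$ for $j\in S$. We obtain
\begin{align*}
\sum_{j\notin S}D_j|u_j|-\sum_{j\in S}D_j|u_j|\geq{}&\sum_{j\notin S}\Delta_j|u_j|-\tau\sum_{j\in S_0}h_j|u_j|-2\sum_{j\in S\setminus S_0}h_j|u_j|\\
&-\sum_{j\in S}g_j|u_j|-\sum_jw_j|u_j|.
\end{align*}
All the $\Delta_j$ are nonnegative. By \eqref{eq:slack}, regularity and the Cauchy--Schwarz inequality, the right-hand side is at least
\[
\theta B-(\tau H_0+2H_1+2\sigma\sqrt m)\|u\|_2-\sigma\sum_j\omega_j|u_j|.
\]
By Lemma \ref{lem:kernel} and \eqref{eq:budget}, this is at least $(1-Cc')\theta B$, which is positive for small $c'$.
\endproof

To check \eqref{eq:slack} we will use the two bounds
\begin{equation}\label{eq:curvature}
\Delta_j\geq\sqrt\tau\,b_j,\qquad\Delta_j\geq\frac{b_j^2}{2a_j+b_j}\geq cb_j\min\{1,\sqrt m/a_j\}.
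\end{equation}
Both follow from $D_j^2\geq a_j^2+b_j^2$. The first uses Cauchy--Schwarz and $(1-\tau)^2+\tau\leq1$; the second uses $b_j\geq\kappa\sqrt m$. It remains to prove regularity.

\begin{Lemma}\label{lem:regular}
Let $\rho=\max\{(sd)^{1/(2p)},m^{1/p}\}$ and $\sigma_0=\sqrt s+\rho\log d$. With probability at least $1-\delta/3$, the matrix $\Gamma$ is $C\sigma_0$-regular. If $s=2$ and $p>3$, the same is true with $\sigma_0$ replaced by $\sigma_1=m^{\frac12-\frac7{12p}}$.
\end{Lemma}

\proof
We use Markov's inequality a bounded number of times, each time with failure probability a sufficiently small multiple of $\delta$. Put
\[
\bar x_{ij}=x_{ij}\ind_{\{|x_{ij}|\leq\rho\}},\qquad x'_{ij}=|x_{ij}|\ind_{\{|x_{ij}|>\rho,\ i\neq\ell(j)\}}.
\]
For given $I$ and $y$, let $W_j=\sum_{i\in I}y_i\bar x_{ij}$ and $V_j=\sum_{i\in I}\bar x_{ij}^2$. Then
\begin{equation}\label{eq:split}
w_j\leq\rho+|W_j|+\sum_{i\in I}x'_{ij},\qquad g_j^2\leq\sum_i\bar x_{ij}^2+\sum_i(x'_{ij})^2.
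\end{equation}
Apply \eqref{eq:Chernoff} with $t=2\log d$. With probability at least $1-3/d$, for all $j$ and all $I\in\mathcal I$,
\begin{equation}\label{eq:columns}
\begin{gathered}
|\{i:|x_{ij}|>\rho\}|\leq C\log d,\qquad\sum_i\bar x_{ij}^2\leq C(m+\rho^2\log d),\\
V_j\leq V:=C\sigma_0^2n^{2/p}.
\end{gathered}
\end{equation}
For the last estimate, note that $V_j\leq sn^{2/p}+\sum_{i\leq m}\bar x_{ij}^2\ind_{\{|x_{ij}|>n^{1/p}\}}$. The sum does not depend on $I$, and its mean is at most $L^psn^{2/p}$.

\medskip
\noindent\emph{The large entries.}
Suppose that $Y_1,\dots,Y_d$ are independent, take values in $\{0\}\cup(b,\infty)$, and satisfy $\sum_j\E Y_j^{2p}\leq CNb^{2p}$ for some $N\geq1$. Then $\sum_j\E Y_j^{2a}\leq CNb^{2a}$ for $1\leq a\leq p$. By Rosenthal's inequality, $U=\sum_jY_j^2$ satisfies
\begin{equation}\label{eq:Ros}
\E U\leq CNb^2,\qquad\|U-\E U\|_{L_p}\leq C\sqrt N\,b^2.
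\end{equation}

If $x'_{ij}\neq0$, another entry of column $j$ is at least as large in absolute value. Hence
\begin{equation}\label{eq:second}
\E(x'_{ij})^{2p}\leq\sum_{i'\neq i}\E|x_{ij}x_{i'j}|^p\leq L^{2p}m.
\end{equation}
Since $dm\leq n\rho^{2p}$, \eqref{eq:Ros} applies to $U_i=\sum_j(x'_{ij})^2$ with $N=n$ and $b=\rho$. By H\"older's inequality,
\[
\E\max_{I\in\mathcal I}\sum_{i\in I}U_i\leq Csn\rho^2+Cs^{1-1/p}m^{1/p}\sqrt n\,\rho^2\leq Cm\rho^2.
\]
We may therefore assume that this maximum is at most $Cm\rho^2$. Together with the first estimate in \eqref{eq:columns}, this gives, for all $I\in\mathcal I$ and $|S|\leq s$,
\begin{equation}\label{eq:large}
\sum_j\Bigl(\sum_{i\in I}x'_{ij}\Bigr)^2\leq Cm\rho^2\log d,\qquad\sum_{j\in S}\sum_i(x'_{ij})^2\leq Cm\rho^2\log d.
\end{equation}
For the second bound, note that the values $\max_ix'_{ij}$, $j\in S$, are attained in at most $s$ rows. Condition (R2) follows from \eqref{eq:split}, \eqref{eq:columns} and \eqref{eq:large}.

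\medskip
\noindent\emph{The small entries.}
Fix $I$ and $y$, and put
\[
W'_j=\min\{|W_j|,\sigma_0\log d\},\qquad W''_j=|W_j|\ind_{\{|W_j|>\sigma_0\log d,\ V_j\leq V\}}.
\]
On the event \eqref{eq:columns}, $|W_j|\leq W'_j+W''_j$. The estimates below are not conditioned on that event.

Because $\E x=0$, we have $|\E\bar x_{ij}|\leq L^p\rho^{1-p}\leq L^p/\sqrt s$. Fixing one entry of the column fixes a summand of $W_j$ of size at most $\rho$. Bernstein's inequality therefore gives, for each $i\in I$,
\begin{equation}\label{eq:Bernstein}
\Prob(|W_j|\geq t\mid x_{ij})\leq C\exp(-ct^2/\sigma_0^2)\qquad(0\leq t\leq\sigma_0\log d).
\end{equation}
Here we used that $\min\{t^2/s,t/\rho\}\geq t^2/\sigma_0^2$ in this range. Thus, for a small $c$, the conditional mean of $\exp(c(W'_j/\sigma_0)^2)$ given any one entry is at most $C$. Let $Z_j=(c(W'_j/\sigma_0)^2-\omega_j^2)_+$. Since $e^{-\omega_j^2}\leq k/d+\sum_{i\in I}|x_{ij}/r|^p$,
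\[
\E e^{Z_j}\leq1+\E\Bigl[\Bigl(\frac kd+\sum_{i\in I}\frac{|x_{ij}|^p}{r^p}\Bigr)\exp\bigl(c(W'_j/\sigma_0)^2\bigr)\Bigr]\leq1+\frac{Ck}d.
\]
Each $Z_j$ depends only on column $j$. Hence, with probability at least $1-e^{-3k}$,
\begin{equation}\label{eq:W1}
W'_j\leq C\sigma_0(\omega_j+\sqrt{Z_j})\ \text{ for all }j,\qquad\sum_jZ_j\leq Ck.
\end{equation}

For $W''_j$ we use a self-normalized bound of the type found in \cite{BT}. The inequality $e^{a-a^2/2}\leq1+a+a^2/2$, valid for all real $a$, shows that
\[
\E\exp(\beta W_j-\beta^2V_j/2)\leq\exp(|\beta|L^p\sqrt s+\beta^2s/2)\qquad(\beta\in\R).
\]
As $V\geq s$, it follows that $\Prob(|W_j|\geq t,\ V_j\leq V)\leq C\exp(-ct^2/V)$ for all $t\geq0$. By Cauchy--Schwarz and \eqref{eq:Bernstein}, for a small $c$,
\[
\E\exp(c(W''_j)^2/V)\leq1+C\,\Prob(|W_j|>\sigma_0\log d)^{1/2}\leq1+C/d.
\]
By independence, with probability at least $1-C(2en)^{-2s}$,
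\begin{equation}\label{eq:W2}
\sum_j(W''_j)^2\leq CVs\log(en)\leq C\sigma_0^2m,
\end{equation}
where the last step uses $p>2$. There are at most $(2en)^s\leq e^{2k}$ pairs $(I,y)$. So \eqref{eq:W1} and \eqref{eq:W2} hold for all of them with probability at least $1-\eta$. Together with \eqref{eq:split} and \eqref{eq:large}, they give (R1) with $\sigma=C\sigma_0$.

\medskip
\noindent\emph{The case $s=2$, $p>3$.}
By \eqref{eq:A}, $d\leq m^{p-1/2}=m^{2/3}\sigma_1^{2p}$. If $|I|=1$, then $w_j=0$. If $I=\{i,i'\}$, then $w_j=\min\{|x_{ij}|,|x_{i'j}|\}$ and $\E w_j^{2p}\leq L^{2p}$. Apply \eqref{eq:Ros} to $Y_j=w_j\ind_{\{w_j>\sigma_1\}}$ with $N=m^{2/3}$. There are at most $m^2$ sets $I$, so
\[
\E\max_I\sum_jY_j^2\leq C\sigma_1^2(m^{2/3}+m^{2/p+1/3})\leq C\sigma_1^2m.
\]
Since $w_j\leq\sigma_1+Y_j$, Markov's inequality gives (R1) with $\sigma=C\sigma_1$.

By \eqref{eq:second} and Markov's inequality, we may also assume that $\max_{i,j}(x'_{ij})^2\leq C(dm^2)^{1/p}\leq Cm^{1+3/(2p)}$. As $\rho^2\leq Cm$, \eqref{eq:split} and \eqref{eq:columns} yield
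\[
g_j^2\leq Cm^{1+\frac3{2p}}\log d\leq Cm^{2-\frac7{6p}}=C\sigma_1^2m,
\]
because $\frac3{2p}+\frac7{6p}<\frac89$. This is (R2).
\endproof

\noindent{\bf Proof of Theorem \ref{thm:main}(b).}
With probability at least $1-\delta$, the conclusions of Lemmas \ref{lem:kernel} and \ref{lem:regular} hold and, by Markov's inequality,
\begin{equation}\label{eq:Markov}
\sum_{i,j}|x_{ij}|^p\leq Cmd,\qquad\sum_i\sum_{j\neq j'}|x_{ij}x_{ij'}|^p\leq Cmd^2.
\end{equation}
In particular, no column is zero. Fix $S$ with $1\leq|S|\leq s$. For each $j\in S\setminus S_0$, another entry in row $\ell(j)$ has absolute value at least $h_j$. Hence
\[
\sum_{j\in S_0}h_j^p\leq Cmd,\qquad\sum_{j\in S\setminus S_0}h_j^{2p}\leq Cmd^2.
\]
Put $\nu=\sqrt Q\,n^{-1+1/(2p)}$. H\"older's inequality and \eqref{eq:A} give
\begin{equation}\label{eq:H}
H_0\leq Cm\nu\,n^{\frac1{2p}},\qquad H_1\leq Cm\nu,\qquad\nu^2\Lambda\leq\eta.
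\end{equation}
We now choose $\tau$ and $\theta$ in Lemma \ref{lem:criterion}.

\medskip
\noindent\emph{Case 1: $s\geq3$ or $p\leq3$.}
Here \eqref{eq:B} is available. Set
\[
(\tau,\Theta)=\begin{cases}
(0,\ Qn^{-1-2/p}),&p\leq4,\\
(n^{-1/(2p)},\ n^{1/(2p)}\log n),&p>4,
\end{cases}
\qquad\theta=\frac c{\sqrt{\Lambda+\Theta}}.
\]
To verify \eqref{eq:slack}, note that $r^2/m\sim Qn^{-1-2/p}$, and let $\pi_j<1$. If $a_j\leq\sqrt m$, then \eqref{eq:curvature} gives $\Delta_j\geq cb_j\geq c\omega_jb_j/\sqrt\Lambda$. Otherwise $\sqrt m<a_j<r$ and $\omega_j^2\leq1+p\log(r/a_j)$. For $p\leq4$ we use $\omega_ja_j\leq Cr$ to get
\[
\Delta_j\geq cb_j\sqrt m/a_j\geq c\omega_jb_j/\sqrt\Theta.
\]
For $p>4$ we use $r^2/m\leq CQ\leq Cn^2$. This gives $\omega_j^2\leq C\log n$, and so $\Delta_j\geq\sqrt\tau\,b_j\geq c\omega_jb_j/\sqrt\Theta$. Thus \eqref{eq:slack} holds.

Turning to \eqref{eq:budget}, \eqref{eq:B} says precisely that $\nu^2\Theta\leq\eta$. By \eqref{eq:H}, it follows that $\nu\leq\eta\theta$ and $(\tau H_0+H_1)/m\leq\eta\theta$. It remains to show that $\sigma_0^2/m\leq\eta\theta^2$. From the definitions,
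\begin{equation}\label{eq:sigma}
\frac{\sigma_0^2}m\leq C\Bigl(\frac1n+m^{\frac2p-1}\log^2d+s^{\frac1p-\frac12}\,\nu\,n^{-\frac1{2p}}\log^2d\Bigr).
\end{equation}
If $p\leq4$, then \eqref{eq:B} gives $\Theta\leq n^{1/2-3/(2p)}$. Hence $\Theta\leq1$ for $p\leq3$, and $\Theta\leq n^{1/(2p)}\log n$ for every $p$.

Divide \eqref{eq:sigma} by $\theta^2$. The first term becomes $C(\Lambda+\Theta)/n\leq\eta$. The second becomes at most $Cm^{2/p-1}\log^3d$ for $p\leq3$, and at most $Cm^{5/(2p)-1}\log^3d$ for $p>3$. Since $\nu/\theta^2\leq1/\theta\leq Cn^{1/(4p)}\sqrt{\log d}$, the third becomes at most $Cs^{1/p-1/2}n^{-1/(4p)}\log^3d$. The last two terms are therefore bounded by $Cm^{-c}\log^3m\leq\eta$. This proves \eqref{eq:budget}.

\medskip
\noindent\emph{Case 2: $s=2$ and $p>3$.}
Either $H_1=0$, or $H_0\geq H_1$ are the absolute values of two entries in the same row. In both cases \eqref{eq:Markov} gives $H_0H_1\leq C(md^2)^{1/p}\leq Cm^2\nu^2$. Set
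\[
\tau=\max\{H_1/H_0,\ m^{-1/p}\},\qquad\theta=\sqrt{\tau/\Lambda}.
\]
The first bound in \eqref{eq:curvature} gives \eqref{eq:slack}. Moreover $H_1\leq\tau H_0$, and by \eqref{eq:H},
\[
\Bigl(\frac{\tau H_0}{m\theta}\Bigr)^2=\frac\Lambda{m^2}\max\{H_0H_1,\ m^{-1/p}H_0^2\}\leq C\nu^2\Lambda\leq\eta.
\]
Finally, $\sigma_1/(\theta\sqrt m)\leq m^{-1/(12p)}\sqrt\Lambda\leq\eta$. So \eqref{eq:budget} holds with $\sigma=C\sigma_1$.

\medskip
In both cases, once $C_*$ is large enough, Lemma \ref{lem:criterion} gives \eqref{eq:NSP} for every $S$.
\endproof

\begin{footnotesize}

\end{footnotesize}

\appendix
\section{Proof of Theorem \ref{thm:two}}\label{sec:two}

All constants in this appendix are absolute. The following moment comparison appears in \cite{Men}, where the argument is written for even exponents. A truncation extends it to real ones.

\begin{Lemma}\label{lem:moments}
Let $q\geq2$, and let $x$ be symmetric with $\|x\|_{L_a}\leq\sqrt a$ for $2\leq a\leq q$. Then $\|\inr{X,t}\|_{L_q}\leq C\sqrt q$ for every unit vector $t$.
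\end{Lemma}

\proof
Put $Y_j=t_jx_j$, so that $\sum_j\E|Y_j|^q\leq q^{q/2}$. Let $Y'_j=Y_j\ind_{\{|Y_j|\leq e\sqrt q\}}$ and $Y''_j=Y_j-Y'_j$. The number $N$ of nonzero $Y''_j$ has mean at most $e^{-q}$, and therefore $\E e^{qN}\leq e$. By H\"older's inequality and independence,
\[
\E\Bigl|\sum_jY''_j\Bigr|^q\leq\sum_j\E\bigl(N^{q-1}|Y''_j|^q\bigr)\leq\E(1+N)^q\sum_j\E|Y_j|^q\leq e\,q^{q/2}.
\]
Let $q'$ be the even integer in $[q,q+2)$, and expand $\E(\sum_jY'_j)^{q'}$. Only monomials with even exponents contribute. The pure powers contribute at most $(e\sqrt q)^{q'-q}q^{q/2}$. In every other monomial each exponent $a$ is at most $q'-2<q$, so $\E(Y'_j)^a\leq C^a\E(t_jg)^a$, where $g$ is a standard gaussian variable. These monomials contribute at most $C^{q'}\E g^{q'}$. Hence $\|\sum_jY'_j\|_{L_{q'}}\leq C\sqrt q$.
\endproof

\noindent{\bf Proof of Theorem \ref{thm:two}.}
Let $\beta=1/(Kd)$ and $R=\sqrt p\,\beta^{-1/p}$, so that $m_0=c_2R\sqrt{\log d}$. Let $U$ be uniform in $(0,1)$. In the terminology of Section \ref{sec:lower}, an entry is marked when $U\leq1/d$, and in that case we put
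\[
\zeta=\max\bigl\{1,\ R\min\{1,(\beta/U)^2\}\bigr\}.
\]
Integration gives $\E\zeta^q\leq1+2R^q\beta$ for $q\geq2$. The function $q\mapsto\sqrt q\,\beta^{-1/q}$ decreases for $q\leq2\log(1/\beta)$, so $R\beta^{1/q}\leq\sqrt q$ for $2\leq q\leq p$. Thus $\|\zeta\|_{L_q}\leq3\sqrt q$ in this range. By Lemma \ref{lem:moments}, $x=\eps\zeta/\|\zeta\|_{L_2}$ satisfies \eqref{eq:growth}. As before, we work with the entries $\eps\zeta$.

Let $m\leq m_0$ and $\mu=\min\{m,m_0/K^2\}$. By taking $c_3$ small, we may assume that $\mu$ exceeds any given absolute constant. Then $K\leq\sqrt{m_0}$, so $m_0\leq c_2(d\sqrt{m_0})^{1/2}\log d$. For small $c_2$ this implies $m_0\leq d^{3/4}$. In particular, $d$ is large.

Call a mark \emph{tall} if $U\leq\alpha:=\sqrt{\mu/m}/d$. Since $(\beta/\alpha)^2\geq m/m_0$, a tall entry has
\[
\zeta\geq\frac{Rm}{m_0}=\frac m{c_2\sqrt{\log d}}.
\]
By Lemma \ref{lem:count}, with probability at least $1-e^{-cd}-e^{-c\mu}$ there are at least $d/8$ plain columns and two tall spikes in the same row. Condition on such marks and on the values of $\zeta$.

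If $2^m<d/8$, then two plain columns coincide and ${\rm ER}(2)$ fails. Otherwise $m\geq\log d$. Assuming, as we may, that $C_0\geq1$, the number $\lambda=(\log d)/(5C_0)$ then satisfies $1\leq\lambda\leq m$ and $me^{C_0\lambda}\leq d/8$. So the conclusion of Lemma \ref{lem:hull} holds for the plain columns with probability at least $1-e^{-2m}$.

After changes of sign, the two spikes are $R'f_i+\xi'$ and $-R''f_i+\xi''$, where $R',R''\geq m/(c_2\sqrt{\log d})$, $\xi',\xi''\in[-1,1]^m$ and $\xi'_i=\xi''_i=0$. Suppose that $y$ satisfies \eqref{eq:dual} for this pair. The plain columns give $\nl y\leq\sqrt m/c_0$. Divide the two equalities in \eqref{eq:dual} by $R'$ and $R''$ respectively, and add them. By \eqref{eq:gauge},
\[
2\leq\Bigl\langle y,\frac{\xi'}{R'}+\frac{\xi''}{R''}\Bigr\rangle
\leq\frac{2c_2\sqrt{\log d}}m\sqrt{\frac m\lambda}\,\nl y\leq\frac{2c_2\sqrt{5C_0}}{c_0}.
\]
This is impossible for small $c_2$. Hence ${\rm ER}(2)$ fails outside an event of probability at most $e^{-cd}+e^{-c\mu}+e^{-2m}\leq2e^{-c_3\mu}$.
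\endproof

\end{document}
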